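\documentclass[letterpaper,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,microtype,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wn}{\mathrm{w}}
\newcommand{\DKL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}

\title{Comparing Gaussian Samples with White Noise:\\
Relative Entropy and Detection for\\ Well-Conditioned Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper compares two ways of observing a random $n\times n$ covariance matrix whose eigenvalues lie in a fixed interval $[a,b]$, with $0<a\le1\le b$. One provides $k$ centered Gaussian samples (the Wishart model), and the other provides the matrix itself in white noise (the Wigner model). The prior is otherwise arbitrary. The first result is that the relative entropy between the samples and the standard Gaussian law lies between its white noise counterparts at two signal-to-noise ratios proportional to $k$, up to an error of order $ne^{-ck}$. The proportionality constants are explicit and asymptotically optimal. The second result is a corresponding comparison of optimal error probabilities for testing the identity covariance against any prior, or any set of alternatives, with such spectra. When $\log n=o(k)$, the detection thresholds of the two models agree up to constant factors, and they agree to first order if the alternatives approach the identity in operator norm. The comparison can fail when $k=o(\log n)$. The proofs rest on a reverse entropy-moment inequality involving the posterior mean of the covariance.
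\end{abstract}

\section{Introduction}

The relative entropy between a mixture and a fixed Gaussian distribution appears in several roles. It is the gap in the maximum entropy inequality \cite{cover}, it measures the error in central limit theorems for random projections \cite{reeves-cclt}, and it limits the performance of hypothesis tests. It can rarely be computed, and the usual bound by the chi-square divergence may be dominated by rare events.

Reeves \cite{reeves-two} addressed this difficulty by bounding mutual information with two moments of the variance of a conditional density. That work was motivated by random projections, and it ends with a scalar Gaussian scale mixture for which its bound tends to zero while the chi-square bound does not. The present paper studies the matrix version of that mixture, in which a covariance matrix is drawn from a prior and $k$ Gaussian samples are then observed. Random projections are a special case. The goal is a description that is accurate from both sides, for every prior.

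The same mixtures govern tests for structure in a covariance matrix, such as a sparse principal component or a correlated set of variables \cite{arias,berthet,cai-ma}. Each such problem has a counterpart in which the matrix is observed in additive Gaussian noise. The two versions often have similar answers, but these are usually derived separately; see e.g.\ \cite{perry}.

Existing links between the two models need many samples. A normalized Wishart matrix is close in total variation to a Gaussian matrix only when $k\gg n^3$ \cite{bubeck,jiang}. Reductions between spiked models are known in regimes with at least as many samples as variables \cite{brennan,bresler}. Comparisons in a similar spirit exist for smooth nonparametric models \cite{nussbaum} and for scalar Poisson mixtures \cite{teh}. When $k<n$, the sample covariance matrix is singular and does not resemble a Gaussian matrix. We know of no published comparison for general priors in this regime.

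\subsection{Overview of results}

Let $\Sigma$ be a random $n\times n$ covariance matrix, and let $A=\Sigma-I$. Given $\Sigma$, let $Y_1,\dots,Y_k$ be i.i.d.\ $\normal(0,\Sigma)$. The white noise observation at signal-to-noise ratio $s\ge0$ is
\[
W_s=\sqrt{s}\,A+Z,
\]
where $Z$ is an independent symmetric Gaussian matrix. Its entries on and above the diagonal are independent and centered, with variances $1$ and $1/2$, respectively. Let $D_k$ and $K(s)$ be the relative entropies of $(Y_1,\dots,Y_k)$ and $W_s$ with respect to their laws under $\Sigma=I$. Define
\[
\rho(x)=\frac{x-1-\log x}{(x-1)^2},\qquad \rho(1)=\frac12 .
\]

Suppose that $aI\preceq\Sigma\preceq bI$, where $0<a\le1\le b$. For deterministic $\Sigma$, a direct calculation gives $K(\rho(b)k)\le D_k\le K(\rho(a)k)$. Our main result (Theorem~\ref{thm:sharp}) is that this relation survives arbitrary mixing. For every $\eps\in(0,1)$,
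\[
K\big((1-\eps)\rho(b)k\big)-\delta_k\le D_k\le K\big((1+\eps)\rho(a)k\big)+\delta_k,
\]
where $\delta_k\le Cne^{-ck}$ and the constants depend only on $(a,b,\eps)$. Theorem~\ref{thm:test} gives a corresponding comparison for the optimal error of a test of the hypothesis $\Sigma=I$. These results have the following features:
\begin{itemize}
\item \textit{Generality:} Apart from the eigenvalue bounds, nothing is assumed about the prior. The perturbation $A$ may have full rank, and the dimension may grow exponentially in $k$. If the sample size or the signal-to-noise ratio is randomized, there are inequalities with no error term at all (Theorem~\ref{thm:exact}).
\item \textit{Optimality:} For $a<1<b$, the constants $\rho(a)$ and $\rho(b)$ cannot be improved. For $(a,b)=(1,4)$, no constant-factor comparison holds when $k=o(\log n)$.
\item \textit{Transfer of thresholds:} For every set of alternatives with spectra in $[a,b]$, the number of samples needed for detection equals the signal-to-noise ratio needed in white noise, up to constant factors and an additive $O(\log n)$. If $\log n=o(k)$ and the alternatives approach $I$ in operator norm, then sharp thresholds transfer under $s=k/2$ (Corollary~\ref{cor:thresholds}).
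\end{itemize}
The null hypothesis is always a single Gaussian distribution. Any known nonsingular null covariance reduces to $I$ by whitening, but composite null hypotheses are not covered.

Section~\ref{sec:moment} gives inequalities for a single sample. Section~\ref{sec:entropy} uses them to compare relative entropies, and Section~\ref{sec:test} treats detection.

\section{Moment Inequalities}\label{sec:moment}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. With this norm, $Z$ is a standard Gaussian vector in the space of symmetric matrices. We write $\gamma$ for the standard Gaussian law on any Euclidean space, and also for its density, and we set $\Delta(X)=\DKL{P_X}{\gamma}$. Thus $D_k=\Delta(Y^k)$ and $K(s)=\Delta(W_s)$, where $Y^k=(Y_1,\dots,Y_k)$.

Throughout the paper, $0<a\le 1\le b$, and we assume that
\begin{equation}
\Sigma\succeq aI\ \text{ almost surely},\qquad R^2:=\E\|A\|^2<\infty. \label{eq:standing}
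\end{equation}
These conditions pass almost surely to any conditional law of $\Sigma$. The assumption $\Sigma\preceq bI$ is stated where it is needed.

For a positive definite matrix $M$, let
\[
\Psi(M)=\DKL{\normal(0,M)}{\gamma}=\tfrac12(\tr M-n-\log\det M).
\]
In terms of eigenvalues, $\Psi(M)=\frac12\sum_i\rho(\lambda_i)(\lambda_i-1)^2$. The representation
\begin{equation}
\rho(x)=\int_0^1\frac{v}{1+v(x-1)}\,\dd v \label{eq:rho}
\end{equation}
shows that $\rho$ is continuous and decreasing on $(0,\infty)$. Hence
\begin{equation}
\tfrac12\rho(b)\|M-I\|^2\le\Psi(M)\le\tfrac12\rho(a)\|M-I\|^2, \label{eq:Psi}
\end{equation}
where the left inequality needs only $M\preceq bI$ and the right inequality needs only $M\succeq aI$.

\subsection{A reverse entropy-moment inequality}

Let $Y\sim\normal(0,\Sigma)$ given $\Sigma$. Convexity gives $\Delta(Y)\le\E\Psi(\Sigma)$, which can be of order $n$ even when $Y$ is nearly Gaussian. The next result replaces $\Sigma$ by its posterior mean, at the cost of a factor of two.

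The posterior mean is a Stein kernel for $Y$. Ledoux, Nourdin, and Peccati \cite{lnp} bound relative entropy in terms of a general Stein kernel, with a logarithmic factor involving Fisher information. Positivity of the kernel lets us avoid that factor. The proof adapts the transport argument of Cordero-Erausquin \cite{cordero}; see also \cite{fathi} for connections between Stein kernels and transport.

\begin{prop}\label{prop:reverse}
Under \eqref{eq:standing}, the matrix $\bar\Sigma=\E[\Sigma\mid Y]$ satisfies
\[
\Psi(\E\Sigma)\le\Delta(Y)\le2\,\E\Psi(\bar\Sigma).
\]
\end{prop}
\begin{proof}
The vector $Y$ has covariance $\E\Sigma$, so the lower bound is the Gaussian maximum entropy inequality.

For the upper bound, note that $Y$ has a positive density $f$ and a finite second moment. By the theorems of Brenier and McCann \cite[Chapters~2 and~4]{villani}, there is a convex function $\varphi:\reals^n\to\reals$ such that $T=\nabla\varphi(Y)$ has law $\gamma$ and
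\[
f(y)=\gamma(\nabla\varphi(y))\det\nabla^2\varphi(y)
\]
for almost every $y$. Here $\nabla^2\varphi$ is the almost everywhere defined (Alexandrov) Hessian. Let $J=\nabla^2\varphi(Y)$. Gaussian integration by parts, justified in Appendix~\ref{app:ibp}, gives
\begin{equation}
\E\tr(\bar\Sigma J)=\E\tr(\Sigma J)\le\E\langle Y,T\rangle. \label{eq:ibp}
\end{equation}
Therefore,
\begin{align*}
\Delta(Y)&=\E\big[\tfrac12\|Y\|^2-\tfrac12\|T\|^2+\log\det J\big]\\
&\overset{(a)}{\le}\E\big[\tfrac12\|Y\|^2-\tfrac12\|T\|^2+\tr(\bar\Sigma J)\big]\\
&\qquad-n-\E\log\det\bar\Sigma\\
&\overset{(b)}{\le}\E\|Y\|^2-n-\E\log\det\bar\Sigma,
\end{align*}
where: (a) applies $\log\det M\le\tr M-n$ to $M=\bar\Sigma^{1/2}J\bar\Sigma^{1/2}$; and (b) uses \eqref{eq:ibp} and $2\langle Y,T\rangle\le\|Y\|^2+\|T\|^2$. The term $\log\det\bar\Sigma$ is integrable by \eqref{eq:standing}. Since $\E\|Y\|^2=\E\tr\bar\Sigma$, the last line equals $2\,\E\Psi(\bar\Sigma)$.
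\end{proof}

Applied to the whitened vector $(\E\Sigma)^{-1/2}Y$, the proposition bounds the gap in the classical entropy-moment inequality:
\[
\tfrac12\log\det(2\pi e\,\E\Sigma)-h(Y)\le\log\det\E\Sigma-\E\log\det\bar\Sigma.
\]

\subsection{Conditioning on a less noisy sample}

The factor of two can be removed if the posterior mean is computed from a sample with a stronger signal. The following is a consequence of the Fisher information estimate in \cite{nps,lnp}. A proof is included in Appendix~\ref{app:smooth}.

\begin{prop}\label{prop:smooth}
Assume \eqref{eq:standing}, and let $t>1$ satisfy $t(1-a)<1$. If $X\sim\normal(0,I+tA)$ given $\Sigma$, then
\[
\Delta(Y)\le\tfrac12\rho(1-1/t)\,\E\big\|\E[A\mid X]\big\|^2.
\]
\end{prop}

\section{Relative Entropy Bounds}\label{sec:entropy}

The posterior means in Section~\ref{sec:moment} are no easier to compute than the relative entropy. They are useful because their squared norms also give the rate at which relative entropy grows when white noise observations are added. This allows the samples to be exchanged for white noise one at a time, as in the tensorization of channel orderings \cite{polyanskiy}.

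\subsection{Interpolation between the models}

Take $Y^j$ and $W_s$ conditionally independent given $\Sigma$, and define
\[
H(j,s)=\Delta(Y^j,W_s),\quad V(j,s)=\E\big\|\E[A\mid Y^j,W_s]\big\|^2.
\]
Then $H(k,0)=D_k$ and $H(0,s)=K(s)$. By convexity, $H(j,s)\le(j\rho(a)+s)R^2/2$. The function $V$ is nondecreasing in each argument and is at most $R^2$.

\begin{lemma}\label{lem:increments}
Under \eqref{eq:standing}, for all $j\ge0$ and $s\ge0$,
\begin{align}
H(j,s)&=D_j+\frac12\int_0^sV(j,x)\,\dd x, \label{eq:immse}\\
H(j+1,s)-H(j,s)&\le\rho(a)\,V(j+1,s). \label{eq:inc-up}
\end{align}
If also $\Sigma\preceq bI$, then
\begin{equation}
H(j+1,s)-H(j,s)\ge\tfrac12\rho(b)\,V(j,s). \label{eq:inc-low}
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule,
\[
H(j,s)=D_j+\tfrac12sR^2-I(A;W_s\mid Y^j).
\]
For an input with finite second moment, the mutual information across a Gaussian channel is half the integral of the minimum mean-square error over the signal-to-noise ratio \cite{guo}. Here that error is $R^2-V(j,x)$, which proves \eqref{eq:immse}.

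Because the reference law is a product, the chain rule also gives
\[
H(j+1,s)-H(j,s)=\E\,\DKL{P_{Y_{j+1}\mid Y^j,W_s}}{\gamma}.
\]
The conditional law on the right is the Gaussian mixture associated with the posterior of $\Sigma$ given $(Y^j,W_s)$. Applying Proposition~\ref{prop:reverse} to this posterior, followed by \eqref{eq:Psi}, proves \eqref{eq:inc-up} and \eqref{eq:inc-low}.
\end{proof}

\subsection{Comparison without an error term}

\begin{theorem}\label{thm:exact}
Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one, and let $N_s$ be Poisson with mean $s$. Under \eqref{eq:standing}, for all $n,k\ge1$,
\begin{equation}
D_k\le\E K\big(2\rho(a)\Gamma_k\big). \label{eq:gamma}
\end{equation}
If also $\Sigma\preceq bI$, then for all $s\ge0$,
\begin{equation}
K\big(\rho(b)s\big)\le\E D_{N_s}. \label{eq:poisson}
\end{equation}
\end{theorem}
\begin{proof}
Let $\tau=2\rho(a)$ and $g(s)=H(j+1,s)$. By Lemma~\ref{lem:increments}, $g$ is Lipschitz and $g(s)-\tau g'(s)\le H(j,s)$ for almost every $s$. Consequently,
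\begin{align}
H(j+1,s)&=\int_0^\infty e^{-x}\big[g(s+\tau x)-\tau g'(s+\tau x)\big]\dd x\notag\\
&\le\E H(j,s+\tau\Gamma_1). \label{eq:exchange}
\end{align}
Applying this inequality $k$ times, starting from $H(k,0)$, gives \eqref{eq:gamma}.

Next, let $G(x)=\E H(N_{s-x},\rho(b)x)$ for $0\le x\le s$. The increments of $H$ in $j$ and its slopes in $s$ are uniformly bounded. Thus $G$ is Lipschitz and may be differentiated term by term almost everywhere. With $N=N_{s-x}$ and $y=\rho(b)x$,
\[
G'(x)=\E\big[\tfrac12\rho(b)V(N,y)-H(N+1,y)+H(N,y)\big].
\]
This is nonpositive by \eqref{eq:inc-low}. Hence $G(s)\le G(0)$, which is \eqref{eq:poisson}.
\end{proof}

\subsection{Comparison with optimal constants}

\begin{theorem}\label{thm:sharp}
For $\eps\in(0,1)$, define
\begin{equation}
s_-=(1-\eps)\rho(b)k,\qquad s_+=(1+\eps)\rho(a)k. \label{eq:spm}
\end{equation}
There are constants $C,c>0$, depending only on $(a,\eps)$, such that for all $n,k\ge1$ and every prior satisfying \eqref{eq:standing},
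\begin{equation}
D_k\le K(s_+)+CR^2e^{-ck}. \label{eq:sharp-up}
\end{equation}
If also $\Sigma\preceq bI$, then $R^2\le b^2n$ and
\begin{equation}
D_k\ge K(s_-)-CR^2e^{-ck}. \label{eq:sharp-low}
\end{equation}
\end{theorem}
\begin{proof}
We first construct a random variable $S\ge0$, whose law depends only on $(a,\eps)$ and has a finite exponential moment, such that
\begin{equation}
\E S\le(1+\eps/2)\rho(a)\quad\text{and}\quad D_1\le\E K(S) \label{eq:S}
\end{equation}
for every prior satisfying \eqref{eq:standing}.

As $t$ increases to $1/(1-a)$, interpreted as infinity when $a=1$, the number $\lambda=\rho(1-1/t)$ converges to $\rho(a)$. Fix $t>1$ with $t(1-a)<1$ and $\lambda\le(1+\eps/4)\rho(a)$. Then $I+tA\succeq a_tI$, where $a_t=1-t(1-a)>0$. Put $\tau=2t^2\rho(a_t)$.

Let $X$ be as in Proposition~\ref{prop:smooth}, conditionally independent of the white noise observation. For any $w\ge\lambda$,
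\begin{align*}
D_1&\overset{(a)}{\le}\frac\lambda2\,\E\big\|\E[A\mid X]\big\|^2\\
&\overset{(b)}{\le}\frac\lambda w\,\Delta(X,W_w)\\
&\overset{(c)}{\le}\frac\lambda w\,\E K(w+\tau\Gamma_1),
\end{align*}
where: (a) is Proposition~\ref{prop:smooth}; (b) follows from \eqref{eq:immse} and the monotonicity of $V$; and (c) is \eqref{eq:exchange} with $j=0$. Both (b) and (c) are applied to the covariance $I+tA$, for which $W_w$ has signal-to-noise ratio $w/t^2$.

Let $S$ equal $w+\tau\Gamma_1$ with probability $\lambda/w$, and zero otherwise. Since $K(0)=0$, the last line equals $\E K(S)$. Moreover, $\E S=\lambda(1+\tau/w)$, so \eqref{eq:S} holds for a sufficiently large $w$.

We now apply \eqref{eq:S} to the posterior given $(Y^j,W_s)$. Let $W'_x$ be a further white noise observation with independent noise. An orthogonal transformation takes $(W_s,W'_x)$ to a copy of $W_{s+x}$ and an independent standard Gaussian matrix. Thus $\Delta(Y^j,W_s,W'_x)=H(j,s+x)$, and the chain rule gives
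\[
H(j+1,s)\le\E H(j,s+S).
\]
By iteration, $D_k\le\E K(T_k)$, where $T_k$ is a sum of $k$ independent copies of $S$. By \eqref{eq:immse}, $K$ is nondecreasing with slope at most $R^2/2$, and so
\[
D_k\le K(s_+)+\tfrac12R^2\,\E(T_k-s_+)_+ .
\]
Choose $\theta>0$ so small that $\log\E e^{\theta S}\le\theta(1+3\eps/4)\rho(a)$. The inequality $x_+\le e^{\theta x}/\theta$ yields
\[
\E(T_k-s_+)_+\le\theta^{-1}e^{-\theta\eps\rho(a)k/4},
\]
which proves \eqref{eq:sharp-up}.

For the lower bound, \eqref{eq:inc-up} gives $0\le D_{j+1}-D_j\le\rho(a)R^2$. Hence \eqref{eq:poisson} implies
\[
K(s_-)\le D_k+\rho(a)R^2\,\E\big(N_{(1-\eps)k}-k\big)_+ .
\]
The same exponential bound applies to the Poisson variable and proves \eqref{eq:sharp-low}. Finally, every eigenvalue of $A$ has magnitude at most $b$, so $R^2\le b^2n$.
\end{proof}

If $n=1$ and $\Sigma=x\ne1$ is deterministic, then $K$ is linear with positive slope and $D_k=K(\rho(x)k)$. Taking $x=a$ and $x=b$ shows that, when $a<1<b$, neither constant in \eqref{eq:spm} can be improved.

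\subsection{Two consequences}

Let $A'$ be an independent copy of $A$. The chi-square bound for the white noise model is
\begin{equation}
K(s)\le\log\E\exp\big(s\tr(AA')\big). \label{eq:chi}
\end{equation}
Therefore, under \eqref{eq:standing},
\[
D_k\le\log\E\exp\big(s_+\tr(AA')\big)+CR^2e^{-ck}.
\]
Like the bounds in \cite{reeves-two}, this involves only two independent draws from the prior. It remains informative in cases where the chi-square divergence of the samples is infinite, which happens whenever the prior has an atom with an eigenvalue of at least two.

The comparison also extends to estimation. When $\E\Sigma=I$, the quantities $V(k,0)$ and $V(0,s)$ are the reductions in mean-square error achieved by the two observations.

\begin{prop}\label{prop:recovery}
Suppose that $aI\preceq\Sigma\preceq bI$, and let $\kappa=\rho(a)/\rho(b)$. With $C,c>0$ depending only on $(a,b)$,
\begin{align*}
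V(k,0)&\le3\kappa\,V\big(0,3\rho(a)k\big)+CR^2e^{-ck},\\
V(k,0)&\ge\frac1{8\kappa}\,V\big(0,\rho(b)k/4\big)-CR^2e^{-ck}.
\end{align*}
\end{prop}
\begin{proof}
Lemma~\ref{lem:increments} and the monotonicity of $V$ give
\begin{gather*}
\frac{D_k}{\rho(a)}\le kV(k,0)\le\frac{2D_{2k}}{\rho(b)},\\
2K(s)\le sV(0,s)\le2K(2s).
\end{gather*}
Both claims follow by applying Theorem~\ref{thm:sharp} with $\eps=1/2$.
\end{proof}

\subsection{Example with Gaussian projections}

Let $X$ be a random $d\times m$ matrix with orthonormal columns, and let
\[
Y=\Theta X+\sigma N,\qquad\sigma>0,
\]
where $\Theta\in\reals^{k\times d}$ and $N\in\reals^{k\times m}$ have i.i.d.\ standard Gaussian entries and $X,\Theta,N$ are independent. The marginal law of $Y$ is Gaussian. Thus $I(\Theta;Y)$ is the expected relative entropy between the conditional law of the projections and its Gaussian approximation. For $m=1$, this is the quantity that motivated \cite{reeves-two}. The upper bound in \cite[Theorem~11]{reeves-cclt} uses only two moments of $X$ and contains a factor exponential in $k$.

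Put $\nu=(1+\sigma^2)^{-1/2}$. Given $X$, the rows of $(\Theta,\nu Y)$ are i.i.d.\ $\normal(0,I+A)$, where
\[
A=\nu\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
\]
Here $a=1-\nu$, $b=1+\nu$, and $R^2=2\nu^2m$. Define $K_X(s)=\Delta(\sqrt sX+N')$, where $N'$ is an independent standard Gaussian $d\times m$ matrix. Then $K(s)=K_X(2\nu^2s)$, and Theorem~\ref{thm:sharp} gives
\begin{align*}
I(\Theta;Y)&\le K_X\big(2(1+\eps)\nu^2\rho(1-\nu)k\big)+Cme^{-ck},\\
I(\Theta;Y)&\ge K_X\big(2(1-\eps)\nu^2\rho(1+\nu)k\big)-Cme^{-ck}.
\end{align*}
These bounds hold for every $d$ and every law of $X$ with orthonormal columns. The constants depend only on $(\sigma,\eps)$.

\section{Detection Bounds}\label{sec:test}

Consider testing $\Sigma=I$ against the alternative that $\Sigma$ is drawn from a prior $\pi$. If the observation has density $p$ under the alternative, then the smallest sum of the two error probabilities is $\int\min(p,\gamma)$. We denote this number by $\beta_k$ for the samples and by $\beta^{\wn}(s)$ for white noise, and we set
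\[
L_k=-\log\beta_k,\qquad L^{\wn}(s)=-\log\beta^{\wn}(s).
\]
We use the same symbols for the minimax problem, in which the alternative is a set $\cK$ of matrices and the type II error is maximized over $\cK$. By the minimax theorem for dominated testing problems \cite[Chapter~16]{lecam}, the minimax error is the supremum of the Bayesian errors over finitely supported priors on $\cK$.

\subsection{Testing error and relative entropy}

Let $\psi(x)=x+\sqrt x$. The Bretagnolle--Huber inequality \cite[Chapter~2]{tsybakov} bounds the total variation distance by $\sqrt{1-e^{-D}}$, where $D$ is the relative entropy. Since $1-\sqrt{1-e^{-D}}\ge e^{-D}/(1+\sqrt D)$, it follows that
\begin{equation}
-\log\int\min(p,\gamma)\le\psi\big(\DKL{p}{\gamma}\big). \label{eq:bh}
\end{equation}

There is no direct converse, because a rare part of the prior can carry most of the relative entropy. The next lemma gives a converse after reweighting the prior and adding a little noise. It combines Marton's transport argument \cite{marton} with an entropy-cost inequality as in \cite{bgl}. We use Talagrand's inequality \cite{talagrand}: if $P$ is Gaussian with covariance at most $bI$, then $\mathcal W^2(Q,P)\le2b\,\DKL{Q}{P}$ for every $Q$, where $\mathcal W$ is the quadratic Wasserstein distance.

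\begin{lemma}\label{lem:trim}
Let $p=\int p_\theta\,\pi(\dd\theta)$ be a mixture of Gaussian densities with arbitrary means and with covariances at most $bI$. Let $\int\min(p,\gamma)=e^{-\ell}$. There is a prior $\pi'\le e^{\ell}\pi$ with the following property. If $X$ has density $\int p_\theta\,\pi'(\dd\theta)$ and $N\sim\gamma$ is independent, then for all $u\in(0,1)$,
\[
\Delta\big(\sqrt u\,X+\sqrt{1-u}\,N\big)\le(1+\sqrt b)^2\frac{u}{1-u}\,\ell.
\]
\end{lemma}
\begin{proof}
Let $w=\min(1,\gamma/p)$ and $w_\theta=\int wp_\theta\in(0,1]$. Define
\[
\pi'(\dd\theta)=e^\ell w_\theta\,\pi(\dd\theta),\qquad q_\theta=\frac{wp_\theta}{w_\theta}.
\]
Then $\pi'$ is a probability measure and $\pi'\le e^\ell\pi$. The mixture $q=\int q_\theta\,\pi'(\dd\theta)$ equals $e^\ell\min(p,\gamma)$. Hence $\DKL{q}{\gamma}\le\ell$, and $\mathcal W^2(q,\gamma)\le2\ell$. Furthermore,
\begin{align*}
\mathcal W^2(P_X,q)&\overset{(a)}{\le}\int\mathcal W^2(p_\theta,q_\theta)\,\pi'(\dd\theta)\\
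&\overset{(b)}{\le}2b\int\log\frac1{w_\theta}\,\pi'(\dd\theta)\overset{(c)}{\le}2b\ell,
\end{align*}
where: (a) is the convexity of $\mathcal W^2$; (b) uses Talagrand's inequality and $q_\theta\le p_\theta/w_\theta$; and (c) is Jensen's inequality. By the triangle inequality, $X$ can be coupled with some $X'\sim\gamma$ so that $\E\|X-X'\|^2\le2(1+\sqrt b)^2\ell$.

The vector $\sqrt u\,X'+\sqrt{1-u}\,N$ has law $\gamma$. Joint convexity of relative entropy, applied to the conditional Gaussian laws given $(X,X')$, therefore gives
\[
\Delta\big(\sqrt u\,X+\sqrt{1-u}\,N\big)\le\frac{u\,\E\|X-X'\|^2}{2(1-u)}. \qedhere
\]
\end{proof}

\subsection{Comparison of optimal tests}

\begin{theorem}\label{thm:test}
Suppose that every alternative satisfies $aI\preceq\Sigma\preceq bI$ and $\|\Sigma-I\|\le r$; one may always take $r=b\sqrt n$. Let $\eps\in(0,1)$, and let $s_\pm$ be given by \eqref{eq:spm}. There are constants $C,c>0$, depending only on $(a,b,\eps)$, such that for all $n,k\ge1$,
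\begin{align}
L_k&\le C\,\psi\big(L^{\wn}(s_+)+r^2e^{-ck}\big), \label{eq:test-up}\\
L^{\wn}(s_-)&\le C\,\psi\big(L_k+r^2e^{-ck}\big). \label{eq:test-low}
\end{align}
These inequalities hold for every prior and also for the minimax problem.
\end{theorem}
\begin{proof}
Since $\psi$ is continuous and increasing, the minimax case follows from the Bayesian case by taking infima over priors. Fix a prior $\pi$, and use primes for quantities computed under another prior $\pi'$. If $\pi'\le e^\ell\pi$ with $\ell\ge0$, then $\min(p,\gamma)\ge e^{-\ell}\min(p',\gamma)$ in either model. By \eqref{eq:bh},
\begin{equation}
L_k\le\ell+\psi(D'_k),\qquad L^{\wn}(s)\le\ell+\psi(K'(s)). \label{eq:back}
\end{equation}
Such a prior inherits the bounds on the spectrum and on $\|A\|$.

To prove \eqref{eq:test-up}, apply Lemma~\ref{lem:trim} to $W_{s_+}$, whose conditional covariance is the identity. Take $\ell=L^{\wn}(s_+)$ and $u=(1+\eps/2)/(1+\eps)$. Adding noise as in the lemma turns $W_{s_+}$ into $W_{us_+}$. Thus
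\[
K'\big((1+\eps/2)\rho(a)k\big)\le\frac{4u\ell}{1-u}\le\frac{12\ell}{\eps}.
\]
Theorem~\ref{thm:sharp}, with $\eps/2$ in place of $\eps$, gives $D'_k\le12\ell/\eps+Cr^2e^{-ck}$. Now \eqref{eq:test-up} follows from \eqref{eq:back}, because $\psi(Cx)\le C\psi(x)$ for $C\ge1$.

To prove \eqref{eq:test-low}, apply Lemma~\ref{lem:trim} to $Y^k\in\reals^{nk}$, with $\ell=L_k$ and $u^2=(1-\eps)/(1-\eps/2)$. Adding noise now produces $k$ samples with covariance $I+uA$, whose spectrum is still in $[a,b]$. The white noise relative entropy associated with this covariance is $s\mapsto K'(u^2s)$. Hence \eqref{eq:sharp-low}, with $\eps/2$ in place of $\eps$, gives
\[
K'(s_-)\le(1+\sqrt b)^2\frac{u\ell}{1-u}+Cr^2e^{-ck}.
\]
Another application of \eqref{eq:back} completes the proof.
\end{proof}

For a set $\cK$ of alternatives, let $k^*$ and $s^*$ be the infima of the sample sizes and signal-to-noise ratios at which the minimax error is at most $1/3$.

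\begin{cor}\label{cor:thresholds}
Suppose that all alternatives have spectrum in a fixed interval $[a,b]$, with $0<a\le1\le b$.
\begin{enumerate}[(i)]
\item There is a constant $C$, depending only on $(a,b)$, such that for every $\cK$,
\begin{align*}
k^*&\le C\big(s^*+\log(n+1)\big),\\
s^*&\le C\big(k^*+\log(n+1)\big).
\end{align*}
\item Consider a sequence of Bayesian or minimax problems with $\log(n+1)=o(k)$. For each fixed $\eps\in(0,1)$,
\begin{gather*}
\beta^{\wn}(s_-)\to0\ \Rightarrow\ \beta_k\to0\ \Rightarrow\ \beta^{\wn}(s_+)\to0,\\
\beta^{\wn}(s_+)\to1\ \Rightarrow\ \beta_k\to1\ \Rightarrow\ \beta^{\wn}(s_-)\to1.
\end{gather*}
\item If, in addition, $\|\Sigma-I\|_{\mathrm{op}}\to0$ uniformly over the alternatives, then (ii) holds with $s_\pm=(1\pm\eps)k/2$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), use Theorem~\ref{thm:test} with $\eps=1/2$, and suppose that $\beta^{\wn}(s)\le1/3$. The observation $W_{ms}$ is equivalent to $m$ conditionally independent copies of $W_s$. A majority vote shows that $L^{\wn}(ms)\ge c_0m-\log2$ for an absolute constant $c_0>0$. If $k\ge2ms/\rho(b)$ and $b^2ne^{-ck}\le1$, then \eqref{eq:test-low} gives
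\[
c_0m-\log2\le C\psi(L_k+1).
\]
For a large enough $m$, depending only on $(a,b)$, this forces $L_k\ge\log3$. This proves the first inequality. The second follows in the same way from \eqref{eq:test-up}, with a majority vote over $m$ groups of samples.

Part (ii) follows directly from Theorem~\ref{thm:test}, since $ne^{-ck}\to0$. For (iii), apply (ii) with $\eps/2$ in place of $\eps$, and with fixed $a<1<b$ so close to one that $\rho(a)$ and $\rho(b)$ are sufficiently close to $1/2$.
\end{proof}

\subsection{Example with sparse correlations}

This example shows how a sharp threshold can be read off from the white noise model. Let $M=n(n-1)/2$, fix $\alpha\in(1/2,1)$ and $q>0$, and suppose that $n\to\infty$ with $\log n=o(k)$. Let $A$ have zero diagonal. Above the diagonal, its entries are independent, equal to
\[
\theta=\sqrt{2q\log M/k}
\]
with probability $M^{-\alpha}$, and zero otherwise.

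The probability that some row has at least $d$ nonzero entries is at most $n(nM^{-\alpha})^d$, which tends to zero for a suitable constant $d$. We condition the prior on the complement of this event. This changes $\beta^{\wn}$ by $o(1)$ and ensures that $\|A\|_{\mathrm{op}}\le d\theta\to0$.

Before conditioning, the $M$ entries of $\sqrt2\,W_{k/2}$ above the diagonal are i.i.d.\ with law
\[
(1-M^{-\alpha})\,\normal(0,1)+M^{-\alpha}\normal\big(\sqrt{2q\log M},1\big).
\]
For this sparse mixture, the optimal error tends to zero if $q>q^*(\alpha)$ and to one if $q<q^*(\alpha)$ \cite{ingster,donoho}, where
\[
q^*(\alpha)=\begin{cases}\alpha-1/2,&\alpha\le3/4,\\(1-\sqrt{1-\alpha})^2,&\alpha>3/4.\end{cases}
\]
By Corollary~\ref{cor:thresholds}(iii), the same statements hold for $\beta_k$. No analysis of the dependence among the sample covariances is required.

\subsection{Example with a sparse scale mixture}

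Finally, we show that the logarithmic condition on the sample size is needed. The example is a heteroscedastic mixture of the kind studied in \cite{cai-jeng}. Let $\Sigma$ be diagonal with independent entries, equal to $4$ with probability $n^{-2/3}$ and to $1$ otherwise. By \eqref{eq:chi},
\[
K(s)\le n\log\big(1+n^{-4/3}(e^{9s}-1)\big)\le n^{-1/12}
\]
for all $s\le(\log n)/36$. In this range, $\beta^{\wn}(s)\to1$.

Now take a single sample, and reject the null hypothesis if some squared coordinate exceeds $\frac52\log n$. The type I error is at most $n^{-1/4}$. Under the alternative, the coordinates are independent, and each one exceeds the threshold with probability at least
\[
n^{-2/3-5/16+o(1)}=n^{-47/48+o(1)}.
\]
Hence $\beta_1\to0$, and $D_1\to\infty$ by \eqref{eq:bh}.

Thus, if $1\le k=o(\log n)$, the samples detect the alternative with vanishing error, while $K(Ck)\to0$ for every fixed $C$. It follows that the error term in \eqref{eq:sharp-up}, and the term $\log(n+1)$ in the bound on $s^*$, cannot be dropped in general.

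\section{Conclusion}

For well-conditioned alternatives to a known covariance, $k$ Gaussian samples act like a white noise observation with signal-to-noise ratio of order $k$, in relative entropy and in optimal testing error, once $k$ exceeds a constant multiple of $\log n$. The reason is that both kinds of observation increase relative entropy at a rate governed by the posterior mean of the covariance.

The results compare what optimal procedures can achieve. They do not provide a map from one kind of data to the other, and they say nothing about computational cost. The proofs also use a Gaussian reference law in an essential way. Whether a similar comparison holds for composite null hypotheses, in the same range of dimensions, is left open.

\appendices

\section{Proof of Inequality \eqref{eq:ibp}}\label{app:ibp}

The equality in \eqref{eq:ibp} holds because $J$ is a positive semidefinite function of $Y$. For the inequality, let $g$ be the density of $\normal(0,\Sigma)$. Since $\E\|T\|^2=n$, we have $\nabla\varphi\in L^2(g)$ for almost every $\Sigma$. Fix such a matrix.

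Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near the origin, and set $\chi_m(y)=\chi(y/m)$. The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure, whose absolutely continuous part is the Alexandrov Hessian. Using $\Sigma\nabla g(y)=-yg(y)$, we obtain
\begin{align*}
\int\chi_m\,g\tr(\Sigma\nabla^2\varphi)\,\dd y
&\le-\int\big\langle\nabla\varphi,\Sigma\nabla(\chi_mg)\big\rangle\,\dd y\\
&=\int\big\langle\nabla\varphi,\chi_my-\Sigma\nabla\chi_m\big\rangle\,g\,\dd y.
\end{align*}
Let $m\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. This gives $\E[\tr(\Sigma J)\mid\Sigma]\le\E[\langle Y,T\rangle\mid\Sigma]$. Averaging over $\Sigma$ proves the claim.

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

Let $N\sim\gamma$ be independent of $(\Sigma,X)$. For $u\in(0,1)$, let
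\[
X_u=\sqrt u\,X+\sqrt{1-u}\,N.
\]
Given $\Sigma$, this vector has law $\normal(0,I+utA)$, so $X_{1/t}$ has the same law as $Y$. Let $f_u$ be the density of $X_u$, and let $\xi_u(y)=y+\nabla\log f_u(y)$. For a vector with finite second moment, the integrated de Bruijn identity \cite{barron,lnp} states that
\begin{equation}
\Delta(X_{1/t})=\int_0^{1/t}\frac{\E\|\xi_u(X_u)\|^2}{2u}\,\dd u. \label{eq:debruijn}
\end{equation}

Put $\bar A=\E[A\mid X]$. For every smooth, compactly supported vector field $v$,
\begin{align*}
\E\langle\xi_u(X_u),v(X_u)\rangle
&=\E\big[\langle X_u,v(X_u)\rangle-\tr\nabla v(X_u)\big]\\
&\overset{(a)}{=}ut\,\E\tr\big(A\nabla v(X_u)\big)\\
&\overset{(b)}{=}ut\,\E\tr\big(\bar A\nabla v(X_u)\big)\\
&\overset{(c)}{=}\frac{ut}{\sqrt{1-u}}\,\E\langle\bar AN,v(X_u)\rangle,
\end{align*}
where: (a) is Gaussian integration by parts given $\Sigma$; (b) follows by conditioning on $(X,N)$; and (c) is integration by parts in $N$. Thus
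\[
\xi_u(X_u)=\frac{ut}{\sqrt{1-u}}\,\E[\bar AN\mid X_u].
\]
By Jensen's inequality, $\E\|\xi_u(X_u)\|^2\le u^2t^2\,\E\|\bar A\|^2/(1-u)$. Substituting into \eqref{eq:debruijn} and using \eqref{eq:rho} gives
\[
\Delta(Y)\le\frac{\E\|\bar A\|^2}{2}\int_0^{1/t}\frac{t^2u}{1-u}\,\dd u
=\frac{\rho(1-1/t)}{2}\,\E\|\bar A\|^2.
\]

\end{document}
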